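\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{{\rm(\roman{enumi})}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\B}{\mathbb B}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\srg}{\operatorname{srg}}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\toto}{\rightrightarrows}

\title{Positive definiteness without a potential\\ via H\"older graphical derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

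\begin{document}
\maketitle

\begin{abstract}
H\"older strong subregularity of a convex subdifferential on $\R^n$ is equivalent to positive definiteness of its H\"older graphical derivative. We show that, for every order $q\ne1$, the same is true of any maximal monotone mapping whose derivative has finite outer norm, and we find the best constants. As applications, we prove that subregularity of order $q$ guarantees finite-time convergence of monotone flows in Hilbert spaces exactly when $q<1/2$, and we establish local convergence of the forward method at singular zeros of smooth monotone mappings.
\end{abstract}

\section{Introduction}

This paper examines what the H\"older graphical derivatives studied by Kruger, L\'opez, Yang and Zhu \cite{KLYZ} say about monotone mappings that have no potential. By \cite[Corollary~3.18]{KLYZ}, the subdifferential of a lower semicontinuous convex function on $\R^n$ is $q$-order strongly subregular at a minimizer exactly when its $q$-order graphical derivative is positively definite; for $q=1$, see \cite{AG}. The proof passes through the values of the function. For $q=1$, monotonicity alone is not enough: the rotation $z\mapsto iz$ of the plane is maximal monotone and strongly subregular, while $\ang{iz,z}=0$. We ask whether a potential is still needed when $q\ne1$.

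Largely, it is not. A rotation has order one. A mapping of any other order has to change its angular velocity from scale to scale, and monotonicity permits this only in the presence of a radial component. Section~\ref{S2} gives the exact size of this component and an extremal mapping.

Section~\ref{S3} answers the question. For maximal monotone mappings and $q\ne1$, strong subregularity is equivalent to positive definiteness of the derivative whenever the latter has finite outer norm. If $q<1$, it is equivalent to strict positivity of the derivative with no further assumption. The estimates for the moduli are attained, and examples show that the hypotheses cannot be dropped. Section~\ref{S4} obtains sharp convergence rates for monotone evolution equations under H\"older subregularity. The threshold for finite-time convergence, which is $q=1$ for subdifferentials, turns out to be $q=1/2$. Section~\ref{S5} treats the forward method, and in particular gradient descent--ascent, at zeros with singular Jacobian.

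Below, $X\ne\{0\}$ is a real Hilbert space with closed unit ball $\B$, and $\Pi_Z$ is the projection onto a closed convex set $Z$. The Euclidean plane is identified with $\C$. A mapping $F:X\toto X$ is \emph{monotone} if $\ang{y-y',x-x'}\ge0$ for all $(x,y),(x',y')\in\gph F$, and \emph{maximal monotone} if, in addition, it has no proper monotone extension.

We use the following facts freely; see \cite{BC,Bre}. Every monotone mapping has a maximal monotone extension, and a continuous monotone function on $X$ is maximal. If $F$ is maximal monotone, then so is $F^{-1}$, the values of $F$ are closed and convex, and $\gph F$ is sequentially closed in the weak$\times$strong topology. Moreover, the resolvent $(I+\lambda F)^{-1}$ is nonexpansive, is defined on the whole of $X$, and depends continuously on $\lambda>0$. All the properties we consider are invariant under translations, so the reference point is always $(0,0)\in\gph F$.

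\section{Monotone mappings with H\"older growth}\label{S2}

In this section, $p>1$ is fixed, and we study monotone mappings that vanish at the origin to order $p$. Set $\ph_p:=\arctan\sqrt p$ and, for $\ph\in(0,\ph_p]$,
\begin{gather*}
k(\ph):=\frac1{\sqrt{p+1}}\Big(\frac{\sin\ph}{\sin\ph_p}\Big)^p,\\
a:=k'\sin\ph-k\cos\ph,\qquad b:=k'\cos\ph+k\sin\ph,\qquad m:=\sqrt{a^2+b^2}=\sqrt{k^2+k'^2}.
\end{gather*}
We also need the constants
\[
a_p:=\frac{p-1}{p+1},\qquad b_p:=\frac{2\sqrt p}{p+1},\qquad
c_p:=\frac{p-1}{\sqrt{p+1}}\;p^{-\frac p{2(p-1)}}.
\]

\begin{lemma}\label{L2.1}
\begin{enumerate}
\item The functions $a$, $b$ and $m$ increase strictly from $0$ to $a_p$, $b_p$ and $1$, respectively. Hence, the relations
\[
\gamma_p(m(\ph)):=a(\ph),\qquad\gamma_p(0):=0
\]
define a continuous increasing function $\gamma_p$ on $[0,1]$, and $\gamma_p(\mu)\le\mu$.
\item The ratio $\gamma_p(\mu)/\mu^{p/(p-1)}$ increases on $(0,1]$ from its limit $c_p$ at $0$ to $a_p$.
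\end{enumerate}
\end{lemma}

\begin{proof}
Let $t:=\tan\ph\in(0,\sqrt p]$. Then $k'=pk/t$ and $k+k''=(p-1)(p-t^2)k/t^2$. Since $a'=(k+k'')\sin\ph$ and $b'=(k+k'')\cos\ph$, assertion (i) follows by evaluating the functions at the end points. Next, $a=(p-1)k/\sqrt{1+t^2}$ and $m=k\sqrt{t^2+p^2}/t$, whence
\[
\frac{a^{p-1}}{m^p}=c_p^{p-1}\left(\frac{1+t^2}{(1+t^2/p^2)^p}\right)^{1/2}.
\]
The derivative of the last fraction has the sign of $p-t^2$. This proves (ii).
\end{proof}

The next theorem is the key estimate of the paper.

\begin{theorem}\label{T2.2}
Let $G:X\toto X$ be monotone and $L,R>0$. Suppose that, for each $z\in R\B$, there is a $g(z)\in G(z)$ with $\|g(z)\|\le L\|z\|^p$. If $(x,y)\in\gph G$, $x\ne0$ and $\|y\|\le L\min\{\|x\|,R\}^p$, then
\begin{equation}\label{main}
\ang{y,x}\ \ge\ L\|x\|^{p+1}\,\gamma_p\Big(\frac{\|y\|}{L\|x\|^p}\Big)\ \ge\ c_p\Big(\frac{\|y\|^p}{L\|x\|}\Big)^{\frac1{p-1}}.
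\end{equation}
\end{theorem}

\begin{proof}
The second inequality is Lemma~\ref{L2.1}(ii). To prove the first, we may rescale so that $L=\|x\|=1$. As $g(0)=0$, we have $\ang{y,x}\ge0$. If $y$ is a multiple of $x$, the claim follows from $\gamma_p(\mu)\le\mu$. Otherwise, identify the plane spanned by $x$ and $y$ with $\C$ in such a way that $x=1$ and $y=\xi+i\eta$, where $\xi\ge0$ and $\eta>0$. Choose $\ph$ with $m(\ph)=\|y\|$. Since $k'\ge\sqrt p\,k$,
\begin{equation}\label{rad}
(\sin\ph/\sin\ph_p)^p=\sqrt{p+1}\,k(\ph)\le m(\ph)\le R^p.
\end{equation}
We join $x$ to the origin by a segment followed by a discrete logarithmic spiral, and use monotonicity on each link. Fix $\psi\in(0,\ph)$ and set
\[
h:=-e^{-i\psi},\quad \zeta:=-1+i\sqrt p=-\sqrt{p+1}\,e^{-i\ph_p},\quad
r:=\frac{\sin\psi}{\sin\ph_p},\quad z_0:=re^{i(\ph_p-\psi)}.
\]
Then $r<R$ by \eqref{rad}, $\zeta z_0=\sqrt{p+1}\,rh$, and $z_0-x=(\cos\psi-r\cos\ph_p)h$. The last coefficient is positive, so
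\begin{equation}\label{seg}
\ang{y,h}\le\ang{g(z_0),h}.
\end{equation}
Take $\eps>0$ so small that $\lambda:=|1+\eps\zeta|=1-\eps+O(\eps^2)$ is less than $1$. Set $z_j:=(1+\eps\zeta)^jz_0$ and $I_j:=\ang{g(z_j),\zeta z_j}$. Since $z_{j+1}-z_j=\eps\zeta z_j$ and $|\zeta|^2=p+1$,
\[
I_j\le\ang{g(z_{j+1}),\zeta z_j}=I_{j+1}-\eps\ang{g(z_{j+1}),\zeta^2z_j}\le I_{j+1}+\eps(p+1)(\lambda^jr)^{p+1}.
\]
As $I_j\to0$, summation gives $I_0\le\eps(p+1)r^{p+1}/(1-\lambda^{p+1})$. Letting $\eps\downarrow0$, we obtain $I_0\le r^{p+1}$, i.e., $\ang{g(z_0),h}\le k(\psi)$. Combining this with \eqref{seg} and letting $\psi\uparrow\ph$ yields
\[
\eta\sin\ph-\xi\cos\ph\le k(\ph)=b(\ph)\sin\ph-a(\ph)\cos\ph.
\]
If $\xi<a(\ph)$, then $\eta>b(\ph)$ because $\xi^2+\eta^2=a(\ph)^2+b(\ph)^2$, and the last inequality is violated. Hence, $\ang{y,x}=\xi\ge a(\ph)=\gamma_p(\|y\|)$.
\end{proof}

\begin{remark}
For $p=2$, estimate \eqref{main} gives $\|y\|^2\le2\sqrt3\,L\|x\|\ang{y,x}$. This is a one-point analogue of the Baillon--Haddad inequality \cite{BH}, with flatness at the origin in place of a potential. Angle conditions for monotone mappings are usually imposed as hypotheses; cf. \cite{Kov}. The general idea that a rotation can vary only at the cost of strain is classical in elasticity; cf. \cite{Joh}.
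\end{remark}

Most of our examples come from the following construction.

\begin{lemma}\label{L2.4}
Let $S:X\to X$ be linear and skew-symmetric with $\|S\|\le1$. Let $\alpha,\beta:[0,+\infty)\to\R$ be continuous, and piecewise $C^1$ on $(0,+\infty)$. Suppose that $\alpha$ is nondecreasing, $\alpha(0)=0$, and
\begin{equation}\label{ode}
r^3\beta'(r)^2\le4\alpha(r)\alpha'(r)
\end{equation}
away from the break points. Then the function $G(z):=\alpha(\|z\|)z/\|z\|+\beta(\|z\|)Sz$, $G(0):=0$, is continuous and monotone.
\end{lemma}

\begin{proof}
Continuity is clear. Let $r:=\|z\|>0$ not be a break point, and let $h=\xi z/r+h'$ with $h'\perp z$. By \eqref{ode},
\[
\ang{\nabla G(z)h,h}=\alpha'\xi^2+\frac\alpha r\|h'\|^2+\beta'\xi\ang{Sz,h'}
\ge\alpha'\xi^2+\frac\alpha r\|h'\|^2-r|\beta'\xi|\,\|h'\|\ge0.
\]
Thus, every function $s\mapsto\ang{G(z+sh),h}$ is continuous and has a nonnegative derivative outside a countable set. Hence, it is nondecreasing.
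\end{proof}

The first example shows that the function $\gamma_p$ and the constant $c_p$ in \eqref{main} are best possible.

\begin{example}\label{E2.5}
Let $X=\C$ and $Sz=iz$. Set $\ph(r):=\arcsin(\sin\ph_p/\max\{1,r\})$, $\alpha_0(r):=r^pa(\ph(r))$ and $\beta_0(r):=r^{p-1}b(\ph(r))$. Explicitly,
\[
(\alpha_0(r),\beta_0(r))=
\begin{cases}
\big(a_pr^p,\ b_pr^{p-1}\big)&\text{if }r\le1,\\[2pt]
\big(a_p\sqrt{p+1-p/r^2},\ \sqrt p\,(1-a_p/r^2)\big)&\text{if }r\ge1.
\end{cases}
\]
Both sides of \eqref{ode} equal $4pa_p^2r^{2p-1}$ if $r<1$, and $4pa_p^2r^{-3}$ if $r>1$. The resulting monotone function $G_0$ satisfies $|G_0(z)|=r^pm(\ph(r))\le r^p$ and $\ang{G_0(z),z}=r^{p+1}a(\ph(r))$, where $r=|z|$. So, with $L=1$, the first inequality in \eqref{main} is an equality at every $z\ne0$, and the argument of $\gamma_p$ runs through $(0,1]$.
\end{example}

The second example is close to a rotation on a sequence of wide annuli.

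\begin{example}\label{E2.6}
Fix a nondecreasing $C^\infty$ function $\chi$ equal to $0$ on $[0,1]$ and to $1$ on $[2,+\infty)$, and a number $M>0$ with $r^3\chi(r)\chi'(r)\le M^2$ for all $r$. Lemma~\ref{L2.4} with $\alpha=M\chi$ and $\beta=\chi^2$ produces a monotone function $P_S$ that vanishes on $\B$ and satisfies
\begin{equation}\label{PS}
\|P_S(z)\|\le(M+1)\min\{\|z\|,\|z\|^2\},\qquad\|P_S(z)-Sz\|\le M+2.
\end{equation}
When $X=\C$ and $Sz=iz$, we write simply $P$. Set $s_j:=2^{-j!}$, so that $s_{j-1}=s_j^{1/j}$, and
\[
G_1(z):=\sum_{j\ge1}s_j^pP(z/s_j),\qquad z\in\C.
\]
This function is continuous and monotone, and has the following properties.
\begin{enumerate}
\item There is an $L>0$ such that $|G_1(z)|\le(M+1)|z|\sum_{s_j<|z|}s_j^{p-1}\le L|z|^p$ for all $z$. Similarly, $s_j^{-p}G_1(s_jz)\to P(z)$ for all $z$.
\item With $r=|z|$, we have $G_1(z)=(\alpha(r)/r+i\beta(r))z$, where $\alpha$ and $\beta$ are positive and nondecreasing on $(0,+\infty)$. Thus,
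\[
\ang{G_1(z),z}=r\alpha(r),\qquad|G_1(z)|^2=\alpha(r)^2+r^2\beta(r)^2.
\]
The last expression increases strictly from $0$ to $+\infty$, so $G_1$ is a homeomorphism of $\C$.
\item On $[2s_j,s_{j-1}]$, the functions $\alpha$ and $\beta$ take constant values $\alpha_j\sim Ms_j^p$ and $\beta_j\sim s_j^{p-1}$ as $j\to\infty$.
\item Since $\nabla P$ is bounded and Lipschitz, $G_1$ is $C^1$ and $\nabla G_1(0)=0$. If $p<2$, then
\[
\|\nabla G_1(z)-\nabla G_1(z')\|\le C\sum_js_j^{p-1}\min\{1,|z-z'|/s_j\}\le C'|z-z'|^{p-1}.
\]
\end{enumerate}
\end{example}

\section{H\"older strong subregularity and positive definiteness}\label{S3}

In this section, Theorem~\ref{T2.2} is used to characterize H\"older strong subregularity of maximal monotone mappings. The terminology is that of \cite{KLYZ}.

\begin{definition}
Let $F:X\toto X$, $0\in F(0)$ and $q>0$.
\begin{enumerate}
\item $F$ is \emph{$q$-order strongly subregular} (at $(0,0)$) with modulus $\tau>0$ if $\tau\|x\|^q\le\|y\|$ for all $(x,y)\in\gph F$ near $(0,0)$. The supremum of such $\tau$ is denoted by $\srg_qF$; it is $0$ if there are none.
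\item The graph of the \emph{$q$-order graphical derivative} $D_qF$ consists of all limits of sequences $(x_j/t_j,y_j/t_j^q)$ with $(x_j,y_j)\in\gph F$ and $t_j\downarrow0$.
\item For $H=D_qF$, the numbers $\|H\|_q^+$ (the \emph{outer norm}) and $\|H\|_q^\circleddash$ are the supremum and the infimum of $\|y\|/\|x\|^q$ over $\gph H\setminus\{(0,0)\}$, and
\[
\|H\|_q^*:=\inf_{(x,y)\in\gph H,\ x\ne0}\frac{\max\{0,\ang{y,x}\}}{\|x\|^{q+1}}.
\]
$H$ is \emph{$q$-order positively definite} if $\|H\|_q^*>0$.
\end{enumerate}
\end{definition}

The next lemma collects parts of \cite[Propositions~2.3 and 3.4]{KLYZ} and a direct consequence of the definition.

\begin{lemma}\label{L3.2}
Let $\dim X<+\infty$, $0\in F(0)$ and $H:=D_qF$. Then $H^{-1}=D_{1/q}F^{-1}$ and
\[
\srg_qF=\|H\|_q^\circleddash=\big(\|H^{-1}\|^+_{1/q}\big)^{-q}.
\]
This number is positive if and only if $H^{-1}(0)=\{0\}$. Likewise, $\|H\|_q^+<+\infty$ if and only if $H(0)=\{0\}$.
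\end{lemma}

For maximal monotone mappings, strong subregularity entails solvability. The proof is a standard regularization argument.

\begin{lemma}\label{L3.3}
Let $F$ be maximal monotone and $q$-order strongly subregular with modulus $\tau$. Then there is an $R>0$ such that, for every $y\in R\B$, the set $F^{-1}(y)$ is nonempty and $\tau\|x\|^q\le\|y\|$ for all $x\in F^{-1}(y)$.
\end{lemma}

\begin{proof}
Let the subregularity inequality hold on $\gph F\cap(\delta\B\times\delta\B)$, and let $0<R<\min\{\delta,\tau\delta^q\}$. Then $\gph F$ contains no point $(u,v)$ with $\|u\|=\delta$ and $\|v\|\le R$. Given $y\in R\B$ and $\lambda>0$, set $x_\lambda:=(I+\lambda F)^{-1}(\lambda y)$ and $y_\lambda:=y-x_\lambda/\lambda\in F(x_\lambda)$. From $\ang{y_\lambda,x_\lambda}\ge0$ we get $\|y_\lambda\|^2+\|x_\lambda/\lambda\|^2\le\|y\|^2$. Hence, $\|x_\lambda\|\ne\delta$ for all $\lambda$, and $x_\lambda\to0$ as $\lambda\downarrow0$. By continuity, $\|x_\lambda\|<\delta$ for all $\lambda$. As $\lambda\to+\infty$, we have $y_\lambda\to y$, and a weak cluster point of $x_\lambda$ belongs to $F^{-1}(y)\cap\delta\B$. The convex set $F^{-1}(y)$ misses the sphere of radius $\delta$, and therefore lies in $\delta\B$.
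\end{proof}

We first give a characterization that is valid in any dimension.

\begin{theorem}\label{T3.4}
Let $F:X\toto X$ be maximal monotone, $0\in F(0)$ and $0<q<1$. Consider the following conditions:
\begin{enumerate}
\item $F$ is $q$-order strongly subregular with modulus $\tau>0$;
\item $\ang{y,x}^{1-q}\|y\|^q\ge\lambda\|x\|$ for all $(x,y)\in\gph F$ near $(0,0)$, where $\lambda>0$.
\end{enumerate}
Then {\rm(ii) $\Rightarrow$ (i)} with $\tau:=\lambda$, and {\rm(i) $\Rightarrow$ (ii)} with
\begin{equation}\label{kap}
\lambda:=c_{1/q}^{1-q}\,\tau=q^{q/2}\Big(\frac{1-q}{\sqrt{1+q}}\Big)^{1-q}\tau.
\end{equation}
\end{theorem}

\begin{proof}
The first implication follows from the Cauchy--Schwarz inequality. Let (i) hold and $p:=1/q$. By Lemma~\ref{L3.3}, Theorem~\ref{T2.2} applies to $G=F^{-1}$ with $L=\tau^{-p}$. Take $(x,y)\in\gph F$ with $\|y\|\le R$. If $y=0$, then $x=0$. Otherwise, $\ang{y,x}\ge c_p(\tau^p\|x\|^p/\|y\|)^{1/(p-1)}$, and it remains to raise this inequality to the power $1-q=(p-1)/p$.
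\end{proof}

The next theorem answers the question posed in the Introduction. For $\theta\in(0,1]$, set
\[
\Theta_q(\theta):=
\begin{cases}
\theta^{-1}\gamma_q(\theta)&\text{if }q>1,\\
\theta^{-1-1/q}\,\gamma_{1/q}(\theta^{1/q})&\text{if }0<q<1.
\end{cases}
\]
By Lemma~\ref{L2.1}(ii), this function is positive and increasing, because $\frac q{q-1}>1$ in the first case and $\frac1{1-q}>1+q$ in the second. In both cases, $\Theta_q(1)=\frac{|q-1|}{q+1}$.

\begin{theorem}\label{T3.5}
Let $\dim X<+\infty$, $F:X\toto X$ be maximal monotone, $0\in F(0)$, $q\ne1$ and $H:=D_qF$. Consider the following conditions:
\begin{enumerate}
\item $H$ is $q$-order positively definite;
\item $\ang{y,x}>0$ for all $(x,y)\in\gph H$ with $x\ne0$;
\item $F$ is $q$-order strongly subregular.
\end{enumerate}
Then {\rm(i) $\Rightarrow$ (ii) $\Rightarrow$ (iii)}. If $q<1$, then {\rm(ii) $\Leftrightarrow$ (iii)}. If $H(0)=\{0\}$, then all three conditions are equivalent and, when they hold, $\theta:=\|H\|_q^\circleddash/\|H\|_q^+\in(0,1]$ and
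\begin{equation}\label{est}
\Theta_q(\theta)\,\srg_qF\ \le\ \|H\|_q^*\ \le\ \srg_qF.
\end{equation}
\end{theorem}

\begin{proof}
Clearly, (i) implies (ii). Condition (ii) gives $H^{-1}(0)=\{0\}$, which is (iii) by Lemma~\ref{L3.2}.

The remaining assertions rest on the following claim: \emph{if $G$ is maximal monotone, $0\in G(0)$, $p>1$, $0<L<+\infty$ and $\|D_pG\|_p^+\le L$, then \eqref{main} holds for all $(x,y)\in\gph D_pG$ with $x\ne0$.} By continuity of $\gamma_p$, it suffices to treat $L>\|D_pG\|_p^+$. Then, by Lemma~\ref{L3.2}, $G^{-1}$ is $\frac1p$-order strongly subregular with modulus $L^{-1/p}$. By Lemma~\ref{L3.3}, $\emptyset\ne G(z)\subset L\|z\|^p\B$ for all $z$ near $0$. Theorem~\ref{T2.2} yields \eqref{main} for all $(x,y)\in\gph G$ with small $x\ne0$. These inequalities are preserved by the scaling $(x,y)\mapsto(x/t,y/t^p)$ and by limits with $x\ne0$. The claim follows.

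Let (iii) hold and $\tau:=\srg_qF=\|H\|_q^\circleddash>0$. If $q<1$, the claim applies to $G=F^{-1}$ and $p=1/q$, since $\|H^{-1}\|_p^+=\tau^{-p}<+\infty$. If $y\in H(x)$ and $x\ne0$, then $y\ne0$, and the claim gives $\ang{y,x}>0$. This is (ii).

Now let (iii) hold and $H(0)=\{0\}$, so that $K:=\|H\|_q^+<+\infty$. For every $e\in X$, the resolvent provides a point $(x,y)\in\gph F$ with $x+y=e$ and $\|x\|,\|y\|\le\|e\|$. Thus, $(0,0)$ is not isolated in $\gph F$ and, by compactness, $\gph H\ne\{(0,0)\}$. Hence, $0<\tau\le K<+\infty$. Let $y\in H(x)$ and $\|x\|=1$, so that $\tau\le\|y\|\le K$. If $q>1$, the claim with $G=F$, $p=q$ and $L=K$ gives
\[
\ang{y,x}\ge K\gamma_q(\|y\|/K)\ge K\gamma_q(\theta)=\tau\Theta_q(\theta).
\]
If $q<1$, the claim with $G=F^{-1}$, $p=1/q$ and $L=\tau^{-p}$ gives
\[
\ang{y,x}\ge\tau^{-p}\|y\|^{p+1}\gamma_p(\tau^p/\|y\|^p)=\tau\Theta_q(\tau/\|y\|)\ge\tau\Theta_q(\theta).
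\]
Since $H(tx)=t^qH(x)$ for $t>0$, this proves (i) and the first inequality in \eqref{est}. The second follows from the Cauchy--Schwarz inequality.
\end{proof}

The upper estimate in \eqref{est} is attained by $F(x)=\|x\|^{q-1}x$. The lower one is attained for every value of the parameters.

\begin{proposition}\label{P3.6}
For every $q\ne1$ and $\theta\in(0,1]$, there is a maximal monotone mapping $F$ on $\R^2$ with $\|D_qF\|_q^\circleddash/\|D_qF\|_q^+=\theta$ for which the first inequality in \eqref{est} is an equality. The constant in \eqref{kap} cannot be increased.
\end{proposition}

\begin{proof}
Let $p>1$ and $\psi\in(0,\ph_p]$. We repeat a piece of Example~\ref{E2.5} at the scales $s_j=2^{-j!}$. Set $\rho:=\sin\ph_p/\sin\psi$, so that $\ph(\rho)=\psi$, and $\rho_j:=\rho+1/j$. We use the windows $[s_j,\rho_js_j]$ with $j$ so large that they are pairwise disjoint. Define $\alpha(r):=A(r)r^p$ and $\beta(r):=\int_0^r\beta'$ as follows.
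\begin{itemize}
\item Outside the windows, $A(r):=a_p$ and $\beta'(r):=(p-1)b_pr^{p-2}$.
\item On $[s_j,\rho s_j]$, $A(r):=a(\ph(r/s_j))$ and $\beta'(r):=s_j^{p-2}\beta_0'(r/s_j)$.
\item On $[\rho s_j,\rho_js_j]$, $A$ rises affinely from $a(\psi)$ to $a_p$, and $\beta':=0$.
\end{itemize}
On each piece, $\alpha$ is nondecreasing and \eqref{ode} holds. With $B(r):=\beta(r)/r^{p-1}$, Lemma~\ref{L2.4} shows that
\[
G(z):=\big(A(|z|)+iB(|z|)\big)|z|^{p-1}z
\]
is continuous and monotone.

We have $a(\psi)\le A\le a_p$. As $\beta_0'(u)=(p-1)b_pu^{-3}$ for $u>1$, we also have $0\le\beta'(r)\le(p-1)b_pr^{p-2}$. Thus, the deficit $b_pr^{p-1}-\beta(r)$ is nonnegative, and it is constant between consecutive windows. Hence, $B\le b_p$, $B$ is nondecreasing between consecutive windows, and the deficit at $s_j$ is at most $b_p(\rho_{j+1}s_{j+1})^{p-1}=o(s_j^{p-1})$. It follows that $B(r)=b(\ph(r/s_j))+o(1)$ uniformly on $[s_j,\rho s_j]$, and $B(r)=b(\psi)+o(1)$ uniformly on $[\rho s_j,\rho_js_j]$.

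So all cluster points of $(A(r),B(r))$ as $r\downarrow0$ lie in $[a(\psi),a_p]\times[b(\psi),b_p]$. The corners $(a(\psi),b(\psi))$ and $(a_p,b_p)$ are the limits along $r=\rho s_j$ and $r=s_j$. Therefore,
\[
\|D_pG\|_p^+=1,\qquad\|D_pG\|_p^\circleddash=m(\psi),\qquad w:=a(\psi)+ib(\psi)\in D_pG(1).
\]

If $q>1$, take $p=q$, $m(\psi)=\theta$ and $F=G$. Then $\|D_qF\|_q^*\le a(\psi)=\Theta_q(\theta)\srg_qF$. If $q<1$, take $p=1/q$, $m(\psi)=\theta^p$ and $F=G^{-1}$. Then $\srg_qF=1$, $\|D_qF\|_q^+=1/\theta$, and the point $(w,1)\in\gph D_qF$ gives $\|D_qF\|_q^*\le a(\psi)/m(\psi)^{q+1}=\Theta_q(\theta)$.

Finally, the inequality in Theorem~\ref{T3.4}(ii) passes from $\gph F$ to $\gph D_qF$. At $(w,1)$ it reads $\lambda\le a(\psi)^{1-q}/m(\psi)$, and the right-hand side tends to $c_p^{1-q}$ as $\psi\downarrow0$.
\end{proof}

The next example shows that the restrictions in Theorem~\ref{T3.5} are needed.

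\begin{example}
Let $X=\R^2$. There are three cases.

\underline{$0<q<1$}. Let $F:=G_1^{-1}$ with $p=1/q$. By Example~\ref{E2.6}(i), $F$ is $q$-order strongly subregular, and $(P(z),z)\in\gph D_qF$ for all $z$. If $|z|\ge2$, then $\ang{z,P(z)}=M|z|$ and $|P(z)|\ge|z|$. Letting $|z|\to+\infty$ gives $\|D_qF\|_q^*=0$. Thus, (ii) does not imply (i) in general.

\underline{$q=1$}. The rotation $F(z)=iz$ satisfies (iii) and $D_1F(0)=\{0\}$, but not (ii).

\underline{$q>1$}. For $x\in\Omega:=\R\times[0,+\infty)$, let
\[
F(x):=\big(qx_2|x_1|^{q-1}\operatorname{sgn}x_1,\ x_2^q-|x_1|^q\big)+N_\Omega(x),
\]
where $N_\Omega$ is the normal cone mapping, and let $F(x):=\emptyset$ elsewhere. The first term is the saddle gradient of the convex--concave function $x_2|x_1|^q-x_2^{q+1}/(q+1)$. It is continuous and monotone on $\Omega$, so $F$ is maximal monotone \cite[Example~12.48]{RW}. The graph of $F$ is closed and $F(tx)=t^qF(x)$ for $t>0$, whence $D_qF=F$. Since $F^{-1}(0)=\{0\}$ and $(0,-1)\in F(1,0)$, condition (iii) holds and (ii) fails.
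\end{example}

\begin{remark}
For convex subdifferentials, \cite[Corollary~3.18]{KLYZ} gives \eqref{est} with $q^q/(q+1)^{q+1}$ in place of $\Theta_q(\theta)$, and does not require $H(0)=\{0\}$. So, for $q\ne1$, what a potential adds is a constant independent of the outer norm.
\end{remark}

\section{$q$-order subregularity in monotone evolution equations}\label{S4}

In this section, $F:X\toto X$ is maximal monotone, $0\in Z:=F^{-1}(0)$, and we consider the problem
\begin{equation}\label{flow}
-\dot x(t)\in F(x(t))\quad\text{for a.e. }t\ge0,\qquad x(0)=x_0\in\dom F.
\end{equation}
By \cite[Theorem~3.1]{Bre}, it has a unique Lipschitz solution, $\|\dot x(t)\|\le d(0,F(x_0))$ a.e., and $\|x(t)-z\|$ is nonincreasing for each $z\in Z$. The rotation shows that subregularity of order $q\ge1$ does not make solutions converge. We therefore take $0<q<1$. The zero need not be isolated here: we assume only that, for some $\tau,\delta>0$,
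\begin{equation}\label{sub}
\tau\,d(x,Z)^q\le\|y\|\quad\text{for all }(x,y)\in\gph F\text{ with }\|x\|\le\delta.
\end{equation}
If $F$ is $q$-order strongly subregular, then, by Lemma~\ref{L3.3}, $Z=\{0\}$ and \eqref{sub} holds for every $\delta$, with $\min\{\tau,R\delta^{-q}\}$ in place of $\tau$. In that case, the conclusions below apply to all $x_0\in\dom F$.

The next proposition extends Theorem~\ref{T3.4} to this setting, with a smaller constant. We write $\ell:=q/(1-q)$.

\begin{proposition}\label{P4.1}
Let \eqref{sub} hold, $(x,y)\in\gph F$, $\|x\|\le\delta$ and $d:=d(x,Z)>0$. Then
\[
\ang{y,x-\Pi_Zx}\ge\tfrac12\,(\tau d)^{1+\ell}\,(16\|y\|)^{-\ell}.
\]
\end{proposition}

\begin{proof}
Set $z:=\Pi_Zx$, $e:=(x-z)/d$,
\[
\eta:=\tau^{1+\ell}\Big(\frac d{16\|y\|}\Big)^\ell,\qquad
\eps:=\Big(\frac\eta\tau\Big)^{1/q}=\frac{\eta d}{16\|y\|},\qquad\lambda:=\frac{4\eps}\eta.
\]
By \eqref{sub}, $\eta\le\|y\|$. Hence, $4\eps\le d$ and $w:=z+4\eps e\in[z,x]\subset\delta\B$. Let $u:=(I+\lambda F)^{-1}(w)\in\delta\B$ and $v:=(w-u)/\lambda\in F(u)$. From $\lambda v+(u-z)=4\eps e$ and $\ang{v,u-z}\ge0$ we obtain
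\[
\|v\|\le\eta\qquad\text{and}\qquad\|u-z\|^2\le4\eps\ang{u-z,e}.
\]
The set $Z$ lies in the half-space $\{\ang{\cdot-z,e}\le0\}$. So, by \eqref{sub}, $\ang{u-z,e}\le d(u,Z)\le\eps$. Consequently, $\|u-z\|\le2\eps$ and $\ang{v,e}\ge3\eps/\lambda=3\eta/4$. By monotonicity,
\[
\ang{y,x-z}\ge\ang{v,x-z}+\ang{y-v,u-z}\ge\tfrac34\eta d-4\eps\|y\|=\tfrac12\eta d.\qedhere
\]
\end{proof}

\begin{theorem}\label{T4.2}
Let \eqref{sub} hold, $\|x_0\|\le\delta$, $d_0:=d(x_0,Z)>0$ and $K:=\frac12\tau^{1+\ell}\big(16\,d(0,F(x_0))\big)^{-\ell}$. Then the solution of \eqref{flow} converges in norm to a point $x_\infty\in Z$. Moreover:
\begin{enumerate}
\item if $q<\frac12$, then $x(t)=x_\infty$ for all $t\ge d_0^{1-\ell}/((1-\ell)K)$;
\item if $q=\frac12$, then $\|x(t)-x_\infty\|\le2d_0e^{-Kt}$ for all $t\ge0$;
\item if $\frac12<q<1$, then $\|x(t)-x_\infty\|\le2\big((\ell-1)Kt\big)^{-\frac{1-q}{2q-1}}$ for all $t>0$.
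\end{enumerate}
\end{theorem}

\begin{proof}
The solution stays in $\delta\B$, and $d(t):=d(x(t),Z)$ is Lipschitz and nonincreasing. The gradient of $\frac12d(\cdot,Z)^2$ is $I-\Pi_Z$. Hence, Proposition~\ref{P4.1} with $y=-\dot x(t)$ gives $\dot d\le-Kd^\ell$ a.e. on the set where $d>0$. For $t'\ge t$, we have $\|x(t')-\Pi_Zx(t)\|\le d(t)$, so $\|x(t')-x(t)\|\le2d(t)$. All the assertions follow by integrating the differential inequality.
\end{proof}

\begin{remark}
For subdifferentials, convergence in finite time holds for all $q<1$ by the \L ojasiewicz argument; cf. \cite{BDL,BB}. For general monotone mappings, the convergence condition of Pazy \cite{Paz} and Nevanlinna and Reich \cite{NR} assumes positivity of $\ang{y,x-\Pi_Zx}$; see the survey \cite{PS}. Deriving rates from a quantitative condition of this kind is standard; cf. \cite{FP}. The new point is that \eqref{sub}, which involves norms only, implies such a condition. Growth conditions like \eqref{sub} were used by Luque \cite{Luq} for the proximal point method, which converges even for rotations.
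\end{remark}

Neither (ii) nor (iii) can be replaced by finite-time convergence, even when the zero is isolated.

\begin{theorem}\label{T4.4}
\begin{enumerate}
\item Let $\frac12<q<1$. There is a $q$-order strongly subregular maximal monotone mapping on $\R^2$ such that every solution of \eqref{flow} with $x_0\ne0$ satisfies $\limsup_{t\to+\infty}t^\mu\|x(t)\|=+\infty$ for all $\mu>\frac{1-q}{2q-1}$.
\item There is a $\frac12$-order strongly subregular maximal monotone mapping on a separable Hilbert space such that a solution of \eqref{flow} satisfies $\|x(t)\|=e^{-t}/2$ for all $t\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $p:=1/q\in(1,2)$, $F:=G_1^{-1}$ and $r(t):=|F(x(t))|$. By Example~\ref{E2.6}(ii),
\[
|x|^2=\alpha(r)^2+r^2\beta(r)^2,\qquad\tfrac d{dt}|x|^2=-2r\alpha(r).
\]
By Theorem~\ref{T4.2}, $r(t)$ decreases continuously to $0$. While $r\in[2s_j,s_{j-1}]$, we have $\dot r=-\alpha_j/\beta_j^2$. For large $j$, let $t_j$ be the time at which $r=s_{j-1}/2$. Then
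\[
t_j\ge\frac{s_{j-1}\beta_j^2}{2\alpha_j}=s_j^{p-2+o(1)},\qquad|x(t_j)|\ge\frac{s_{j-1}\beta_j}2=s_j^{p-1+o(1)}.
\]
Hence, $t_j\to+\infty$, and $t_j^\mu|x(t_j)|\to+\infty$ whenever $\mu>\frac{p-1}{2-p}=\frac{1-q}{2q-1}$.

(ii) We first write down the solution, and then build $F$ around it. Let $X:=L^2([0,+\infty);\C)$, regarded as a real Hilbert space. For $t\ge0$, set $\sigma:=e^{-t}$ and
\[
f_t(\omega):=\sigma^{5/2}\omega e^{-\sigma\omega},\qquad x(t):=e^{-i\omega t}f_t,\qquad
y(t):=-\dot x(t)=\big(i\omega+\tfrac52-\sigma\omega\big)x(t).
\]
Then $\|x(t)\|^2=\sigma^2/4$, hence $\ang{y(t),x(t)}=\sigma^2/4$, and $\|y(t)\|$ is bounded. For $h>0$,
\begin{align*}
\|x(t+h)-x(t)\|^2&=\|f_{t+h}-f_t\|^2+2\int_0^\infty f_tf_{t+h}(1-\cos\omega h)\,d\omega\\
&=\sigma^2\|f_h-f_0\|^2+\frac{4h^2e^{-5h/2}}{(1+e^{-h})^5}\,(\nu+\nu^2+4\nu^3),
\end{align*}
where $\nu:=1/(1+\xi^2)$ and $\xi:=h/(\sigma(1+e^{-h}))$. Here we have used the identity
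\[
\int_0^\infty u^2e^{-u}(1-\cos\xi u)\,du=2-2\operatorname{Re}(1+i\xi)^{-3}=2\xi^2(\nu+\nu^2+4\nu^3).
\]
Both $\sigma$ and $\nu$ decrease as $t$ grows. Differentiating in $t$, we see that the set $\{(x(t),y(t))\mid t\ge0\}$ is monotone.

For $j\ge0$, let $X_j$ be the subspace of functions vanishing outside $[2^j,2^{j+1})$, and let $z_j$ denote the component of $z\in X$ in $X_j$. Let $S$ be the multiplication by $1/(i\omega)$ on $[1,+\infty)$ and by $0$ on $[0,1)$. The operators $S$ and $S_j:=2^jS|_{X_j}$ are skew-symmetric, and $\|S_j\|\le1$. For $\eps>0$, define
\[
g(z):=\sum_{j\ge0}\eps4^{-j}P_{S_j}(2^jz_j/\eps),\qquad n(z):=g(z)-Sz.
\]
The function $g$ is monotone and, by \eqref{PS},
\begin{equation}\label{gn}
\|g(z)\|\le(M+1)\|z\|^2/\eps,\qquad\|n(z)_j\|\le\eps(M+2)4^{-j},\qquad\ang{n(z),z}\ge0.
\end{equation}
Set $w(t):=x(t)-Sy(t)$. Then $|w(t)(\omega)|\le\sigma^{5/2}(\frac52+\sigma\omega)e^{-\sigma\omega}$ for all $\omega\ge0$, and $|y(t)(\omega)|\le5\sigma^{5/2}\omega^2e^{-\sigma\omega}$ for $\omega\ge1$. Hence, with an absolute constant $C$,
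\[
\|w(t)\|\le C\sigma^2,\qquad
\sum_{j\ge0}4^{-j}\|y(t)_j\|\le20\sigma^2\sum_{j\ge0}(\sigma2^j)^{1/2}e^{-\sigma2^j}\le C\sigma^2.
\]
As $S$ is skew-symmetric and $n(z)$ vanishes on $[0,1)$, it follows that
\[
\ang{x(t)-g(z),y(t)-z}=\ang{w(t)-n(z),y(t)-z}\ge\sigma^2\big(\tfrac14-C\|z\|-C\eps(M+2)\big).
\]
Fix $\eps:=1/(4C(M+3))$. Then the set
\[
\{(x(t),y(t))\mid t\ge0\}\cup\{(g(z),z)\mid\|z\|\le\eps\}
\]
is monotone. Let $F$ be a maximal monotone extension of it. Then $x(\cdot)$ solves \eqref{flow}. Let $(u,v)\in\gph F$ and $\|v\|<\eps$. Comparing this point with $(g(z),z)$, where $z=v+su$ and $s>0$ is small, gives $\|u\|\le\|g(v+su)\|$. By \eqref{gn}, letting $s\downarrow0$ yields $\|u\|\le(M+1)\|v\|^2/\eps$. So $F$ is $\frac12$-order strongly subregular.
\end{proof}

The example in (ii) is infinite-dimensional. We do not know whether solutions in $\R^n$ must converge in finite time when $q=1/2$.

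\section{The forward method at singular zeros}\label{S5}

In this section, $F$ is a monotone $C^1$ function on a neighbourhood of $0\in\R^n$, $F(0)=0$ and $A:=\nabla F(0)$. We consider the forward method with a constant step $h>0$:
\begin{equation}\label{fwd}
x_{j+1}:=x_j-hF(x_j).
\end{equation}
For the saddle gradient of a convex--concave function, this is gradient descent--ascent. If $A$ is singular, then $I-hA$ has the eigenvalue $1$, and linearization does not prove stability. The next theorem shows that this eigenvalue can be ignored when the $2$-order graphical derivative of $F-A$ has finite outer norm.

\begin{theorem}\label{T5.1}
Suppose that $\|D_2(F-A)\|_2^+<+\infty$, and that $|1-h\lambda|<1$ for every nonzero eigenvalue $\lambda$ of $A$. Then there is a $C>0$ such that, for every $x_0$ near $0$, the sequence \eqref{fwd} converges to a zero of $F$, and
\[
\sup_j\|x_j\|^2\le C\|x_0\|^2,\qquad\sum_j\|F(x_j)\|^2\le C\|x_0\|^2.
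\]
\end{theorem}

\begin{proof}
By Lemma~\ref{L3.2}, applied to $(F-A)^{-1}$, there is an $L>0$ such that $\|F(x)-Ax\|\le L\|x\|^2$ for all $x$ near $0$. Since $A+A^T$ is positive semidefinite, $\ker A=\ker A^T$. Hence, the orthogonal projection $\Pi$ onto $\ker A$ satisfies $A\Pi=\Pi A=0$, and $A$ is invertible on $(\ker A)^\perp$.

Let $x\ne0$ be small, $y:=F(x)$ and $z:=\Pi y/(4L\|x\|)$. Then $\|\Pi y\|=\|\Pi(y-Ax)\|\le L\|x\|^2$, so $\|z\|\le\|x\|$. Also, $Az=0$, so $\|F(z)\|\le L\|z\|^2$. Monotonicity gives the following partial form of \eqref{main}:
\begin{equation}\label{part}
\ang{y,x}\ge\ang{y,z}+\ang{F(z),x-z}\ge\frac{\|\Pi y\|^2}{4L\|x\|}-2L\|x\|\|z\|^2=\frac{\|\Pi y\|^2}{8L\|x\|}.
\end{equation}
The matrix $T:=(I-hA)(I-\Pi)$ has spectral radius less than $1$. Therefore, the quadratic form $Q(v):=(h^2+2)\sum_{l\ge0}\|T^l(v-\Pi v)\|^2$ is finite, and
\[
Q((I-hA)v)=Q(v)-(h^2+2)\|v-\Pi v\|^2.
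\]
Set $V(x):=\|x\|^2+Q(F(x))$. Near $0$, we have $\|x\|^2\le V(x)\le C\|x\|^2$ for some $C$. As $F$ is $C^1$, $F(x-hy)=(I-hA)y+o(\|y\|)$ as $x\to0$. Together with \eqref{part}, this yields
\[
V(x-hy)-V(x)\le-\frac{h\|\Pi y\|^2}{4L\|x\|}+h^2\|y\|^2-(h^2+2)\|y-\Pi y\|^2+o(\|y\|^2)\le-\|y\|^2
\]
for all sufficiently small $x\ne0$. Both estimates follow by induction. In particular, $(x_j)$ has a cluster point $\hat x$, and $F(\hat x)=0$. By monotonicity, $\|x_{j+1}-\hat x\|^2\le\|x_j-\hat x\|^2+h^2\|F(x_j)\|^2$. The last terms are summable, so $x_j\to\hat x$.
\end{proof}

\begin{remark}
The first assumption holds when $\nabla F$ is Lipschitz near $0$. The second holds for all small $h$ exactly when $A$ has no nonzero purely imaginary eigenvalue. If such an eigenvalue $\lambda$ exists, then $|1-h\lambda|>1$ for every $h>0$, and $0$ is an unstable fixed point of \eqref{fwd}. The spectral analysis in \cite{WC} assumes that $A$ is invertible, and \cite[Appendix~I]{AMLG} admits a singular $A$ when $F$ vanishes along the singular directions. Neither of these papers requires monotonicity for this purpose. In Theorem~\ref{T5.1}, monotonicity replaces those assumptions.
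\end{remark}

The last example shows that the order $2$ in Theorem~\ref{T5.1} cannot be lowered.

\begin{example}
Let $1<p<2$, $F:=G_1$ and $h>0$. By Example~\ref{E2.6}, $A=0$, $\|D_pF\|_p^+<+\infty$, and $\nabla F$ is H\"older continuous with exponent $p-1$. With $r=|z|$,
\[
|z-hF(z)|^2-|z|^2=h^2\big(\alpha(r)^2+r^2\beta(r)^2\big)-2hr\alpha(r).
\]
At $r=2s_j$, the two terms on the right have orders $s_j^{2p}$ and $s_j^{p+1}$, so the difference is negative for large $j$. At $r=s_{j-1}$, they equal $s_j^{2p-2+o(1)}$ and $s_j^{p+o(1)}$, so the difference is positive for large $j$. Hence, for every step $h$, the method \eqref{fwd} has invariant circles arbitrarily close to the origin. As $0$ is the only zero of $F$, the iterates on these circles do not converge.
\end{example}

\end{document}
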